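# Peeled HENN: Logarithmic Query Time for Hierarchical Navigation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical graph indexes answer Approximate Nearest Neighbor (ANN) queries by greedy search through nested samples of the data. For the Hierarchical ε-Net Navigation Graph (HENN), Dehghankar and Asudeh give a query time of $O(d\,d^*\rho\log^2 n)$. Here $d$ is the dimension, and $d^*$ and $\rho$ are the degree and recall bound of the layer graphs.

We show that the same sampled index and search take $O(d^*(d+\rho)\log n)$ time, simultaneously for all Euclidean or angular queries. The underlying bound of $O((d+\rho)\log n)$ hops is tight. If the distance is only known to have VC-dimension $d$, the time is $O(d^*(\rho+d\log\log n)\log n)$.

We then introduce Peeled HENN, a linear-size index whose query time does not depend on $\rho$. It requires a graph construction that tolerates the deletion of a vertex's neighbors. With high probability, it returns one of the $\rho$ nearest points in $O(d\,d^*\log n)$ time for all Euclidean queries. For polynomially many queries fixed in advance, it takes $O(d^*\log n)$ time under any distance.

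## 1 Introduction

In ANN search, a set of $n$ points is preprocessed so that a point close to a given query can be found quickly. The task underlies vector databases and retrieval systems. A widely used solution is HNSW [MY18], which stores a graph on each of a sequence of shrinking random samples and searches them from the smallest to the largest.

Such indexes can be slow on adversarial data [IX23]. Most positive results therefore fix a data distribution or design a special graph (see Appendix A). HENN [DA25] instead treats the layer graphs as a black box and allows arbitrary data and queries. Its layers are ε-nets, so the search spends $O(d\rho\log n)$ hops in each. Summing over the layers gives the time $O(d\,d^*\rho\log^2 n)$ of [DA25, Theorem 4], the best bound we know in this setting.

That analysis pays the ε-net overhead $d\log n$ once per layer and per unit of recall. Our first contribution shows that **the overhead is paid only once per query**. We also prove that both terms of the resulting hop bound are necessary.

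Our second contribution **removes the recall bound from the running time**. We repeatedly delete a vertex's neighbors, ask the black box for new ones, and keep a small sample of the results. This needs an additional hypothesis, *stability* (Definition 3). Any construction that has degree $d^*$ and recall bound $\rho$ on every subset of the data satisfies it.

| Index | Queries covered | Time |
|---|---|---|
| HENN [DA25] | all, VC-dimension $d$ | $O(d\,d^*\rho\log^2 n)$ |
| HENN (Corollary 1) | all, VC-dimension $d$ | $O(d^*(\rho+d\log\log n)\log n)$ |
| HENN (Corollary 1) | all, Euclidean or angular | $O(d^*(\rho+d)\log n)$ |
| Peeled HENN (Theorem 6) | all, Euclidean or angular | $O(d\,d^*\log n)$ |
| Peeled HENN (Theorem 6) | $n^{O(1)}$ fixed queries, any distance | $O(d^*\log n)$ |

With $O(d)$ copies of the index, the time $O(d^*\log n)$ also extends to Euclidean queries chosen after seeing the index (Corollary 2).

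### 1.1 Paper Organization

Section 2 describes the two indexes. Section 3 states the guarantees and outlines their proofs, and Section 4 discusses their scope. Related work and full proofs are in the Appendix.

## 2 HENN and Peeled HENN

**Data Model.** Let $X$ be a set of $n$ points with a distance function $dist$. We assume that $n$ exceeds a suitable constant. For a query $q$, a point $v$ and a set $S\subseteq X$, put
$$C_q(v,S)=\{x\in S: dist(x,q)<dist(v,q)\}.$$
The *rank* of $v$ in $S$ is $1+|C_q(v,S)|$. The VC-dimension of the distance is that of its open balls.

**Problem setting.** Given $q$, we want a point of small rank in $X$. As in [DA25], a distance evaluation takes unit time.

The *ordering* of $q$ is the relation $dist(x,q)<dist(y,q)$ on $X$. Searches break ties by index, so they depend on $q$ only through its ordering. Throughout, $Q$ is a set of queries fixed before the index is built, and $N$ is an upper bound on its number of orderings. The set $Q$ may be the whole space.

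**Proposition 1.** *For $Q=\mathbb R^d$ with the Euclidean distance, the angular distance, or an $\ell_s$-norm with a fixed integer $s$, one can take $N=n^{O(d)}$.*

*Proof.* We use the fact that $M$ polynomials of degree at most $s$ in $d$ variables have $O(sM)^d$ sign vectors [PR93]. In the first two cases, the ordering is the sign vector of $\binom n2$ affine functions of $q$. For $\ell_s$, the coordinates of the data cut space into at most $(n+1)^d$ boxes. In each box, the ordering is the sign vector of $\binom n2$ polynomials of degree at most $s$. ∎

### 2.1 Graph Construction

**Layers.** Fix a constant decay $m\ge1$. Put $p=2^{-m}$ and $h=\lfloor\log_{1/p}n\rfloor$. Hidden constants may depend on $m$.

**Definition 1 (Sampled Hierarchy).** Random sets $X=L_0\supseteq\dots\supseteq L_h$ form a *sampled hierarchy* if, for all $i<h$ and $A\subseteq L_i$,
$$\Pr[A\cap L_{i+1}=\varnothing\mid L_0,\dots,L_i]\le 2e^{-p|A|}.$$

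Both standard samplers qualify:

- *Coin layers*, used by HNSW, keep each point independently with probability $p$.
- The sampling-based HENN construction draws $\lceil p|L_i|\rceil$ points with replacement. It repeats until an ε-net test succeeds, and each trial succeeds with probability at least $1/2$. One trial misses $A$ with probability at most $e^{-p|A|}$, and conditioning on success at most doubles this.

In both cases $|L_h|=O(\log n)$ with probability at least $1-1/n$. HENN places a directed graph on each layer.

**Peeling.** A *builder* $\mathcal G$ maps a set $S$ to a loopless directed graph $\mathcal G(S)$ on $S$. Its random choices, if any, are fixed in advance. For $v\in S$, set $S_0=S$ and define
$$\Gamma_j=\text{the out-neighbors of }v\text{ in }\mathcal G(S_j),\qquad S_{j+1}=S_j\setminus\Gamma_j .$$
Write $\mathrm{Peel}_t(v,S)=\Gamma_0\cup\dots\cup\Gamma_{t-1}$.

**The construction algorithm.** Peeled HENN takes $N$ and positive integers $d^*,\rho$ as parameters. Let $k=100\lceil\ln(nN)\rceil$, and let $g$ be the least positive integer with $k2^g\ge\rho$. For $i\ge1$, put
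$$a_i=\max(0,i-g),\qquad t_i=k2^{i-a_i}.$$
Then $a_i\le i-1$ and $2k\le t_i\le2\max(k,\rho)$. Moreover, $t_i\ge\rho$ whenever $a_i>0$.

> **Algorithm 1: Building Peeled HENN**
> 1. Draw coin layers with $p=1/2$, using $h=\lceil\log_2n\rceil$.
> 2. For $v\in X$, let $E_0(v)$ be its out-neighbors in $\mathcal G(X)$.
> 3. For $1\le i\le h$ and $v\in L_{i-1}$:
>    - Compute the pool $P_i(v)=\mathrm{Peel}_{t_i}(v,L_{a_i})\cap L_i$.
>    - Write it in an array of length $2d^*k$, truncating or padding with blanks.
>    - Let $E_i(v)$ be the points found in $12d^*$ independent uniform positions.
> 4. Store only the lists $E_i(v)$.

### 2.2 Query Answering

HENN starts at a random vertex of the highest nonempty layer. It *hops* to the out-neighbor closest to $q$ as long as this strictly reduces the distance. It then continues from the same point one layer down.

Peeled HENN can also climb to higher layers.

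> **Algorithm 2: Searching Peeled HENN with budget $T$**
> 1. Let $v$ be the first point of $X$, and let $i=0$.
> 2. Repeat $T$ times:
>    - If $E_i(v)$ contains a point strictly closer to $q$ than $v$, *move*: replace $v$ by the closest such point and set $i\leftarrow\min(i+1,h)$.
>    - Otherwise, if $i>0$, *descend*: set $i\leftarrow i-1$.
>    - Otherwise, return $v$.
> 3. Return $v$.

We always have $v\in L_{\max(0,i-1)}$, so the required list exists.

## 3 Theoretical Analysis

**Definition 2 (Exit Ranks and Recall Bound).** In a run of the HENN search, $r_i$ is the rank in $L_i$ of the vertex at which the search leaves layer $i$. For an empty layer, $r_i=1$. A graph on $S$ has *recall bound* $\rho$ if, for all $q$ and $v$ with $|C_q(v,S)|\ge\rho$, some out-neighbor of $v$ lies in $C_q(v,S)$.

**Note:** The theorem in [DA25] is phrased with the average degree and a recall bound $\rho_\delta$ that holds for a $\delta$-fraction of starting vertices. Its proof charges $d^*$ to every visited vertex and uses $r_i\le\rho_\delta$ in every layer. Corollary 1 assumes these same two conditions, so it applies to the runs covered by that proof for any $\delta$. Definition 2 is the case $\delta=1$, in which $r_i\le\rho$ always holds.

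### 3.1 Running Time

We begin with one pair of layers. We use an exponential moment because such bounds can be multiplied across layers.

**Lemma 2.** *In a sampled hierarchy, for $i<h$ and $A\subseteq L_i$,*
$$\mathbb E\big[2^{-|A\cap L_{i+1}|}\mid L_0,\dots,L_i\big]\le2e^{-p|A|/4}.$$

*Proof.* Let $A'$ be an independent, uniformly random subset of $A$. The left side is the probability that $A'$ misses $L_{i+1}$. This is at most
$$2\,\mathbb E e^{-p|A'|}=2\Big(\frac{1+e^{-p}}2\Big)^{|A|}\le2(1-p/4)^{|A|}.\qquad∎$$

**Theorem 3.** *For a sampled hierarchy, each statement below holds with probability at least $1-2/n$. It holds simultaneously for all starting vertices and all layer graphs, including graphs that depend on the whole hierarchy.*

*(a) Every $q\in Q$ takes at most $|L_h|+O\big(\sum_{i=1}^hr_i+\log(nN)\big)$ hops.*

*(b) If the distance has VC-dimension at most $d$, every query takes at most $|L_h|+O\big(\sum_{i=1}^hr_i+d\log n\log\log n\big)$ hops.*

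*Proof sketch.* For (a), we multiply Lemma 2 over the layers and then take one union bound over orderings. For (b), we describe the nested balls of a search by divide and conquer, specifying each ball inside a larger one and only on one layer. See Appendix B.1.

The search reads one adjacency list per hop and one more per layer, which gives the following.

**Corollary 1 (HENN and HNSW Guarantees).** *Use either sampler of Section 2.1. With probability $1-O(1/n)$, every run that visits only vertices of degree at most $d^*$ and has all $r_i\le\rho$ takes time*
$$O\big(d^*(\rho+d)\log n\big)$$
*for the distances of Proposition 1. For any distance of VC-dimension $d$, the time is $O(d^*(\rho+d\log\log n)\log n)$.*

Neither term of the hop bound $O((\rho+d)\log n)$ can be reduced.

**Theorem 4.** *Consider coin layers and the Euclidean distance.*

*(a) For $1\le\rho\le\sqrt n$, there are $n$ points on a line, a builder with degree at most two and recall bound $\rho$ on every subset, and a query that takes $\Omega(\rho\log n)$ expected hops.*

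*(b) For $4\le d\le n^{1/4}$, there are $n$ points in $\mathbb R^d$ and a builder with recall bound one on every subset such that, with probability $\Omega(1)$, some query takes $\Omega(d\log n)$ hops.*

*Proof sketch.* In (a), the builder stops the search at rank $\rho$ in each layer. In (b), the query selects an unsampled root-to-leaf path in each of $\Omega(d)$ forests, and the search must traverse them all. See Appendix B.2.

### 3.2 Running Time of Peeled HENN

**Definition 3 (Stability).** Let $\beta\ge0$ be an integer. The computation of $\mathrm{Peel}_t(v,S)$ is *$(d^*,\rho,\beta)$-stable* if, for every $j<t$:

- $|\Gamma_j|\le d^*$;
- $\Gamma_j$ meets $C_q(v,S_j)$ for every $q\in Q$ with $|C_q(v,S_j)|\ge\rho+\beta j$.

An index is stable if all the peelings in its construction are stable.

A builder with degree $d^*$ and recall bound $\rho$ on every subset gives $\beta=0$. Positive $\beta$ allows the recall to worsen with each round of deletions.

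**Lemma 5.** *If the peeling is stable, $q\in Q$, and $|C_q(v,S)|\ge\rho+(\beta+1)t$, then $\mathrm{Peel}_t(v,S)$ contains at least $t$ points of $C_q(v,S)$.*

*Proof.* Otherwise, at least $\rho+\beta t$ such points remain in every round. Each of the $t$ rounds then deletes one of them, a contradiction. ∎

**Theorem 6.** *Peeled HENN has $O(d^*n)$ expected edges. With $T=100(\beta+1)k$, Algorithm 2 takes time*
$$O\big((\beta+1)\,d^*\log(nN)\big)$$
*on a stable index. The probability that the index is stable and yet returns a point of rank greater than $\rho$ for some $q\in Q$ is at most $1/n$.*

*Proof sketch.* By Lemma 5, the search usually climbs when its layer is too low for its current rank. In any other layer above the base, a move usually passes a constant fraction of the points at the current scale. A potential argument bounds the total number of steps. See Appendix B.3.

For constant $\beta$, the choices $N=n^{O(d)}$ and $N=n^{O(1)}$ give the last two rows of the table. The factor $d$ can also be moved from time to space.

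**Corollary 2.** *Let $N=n^{O(d)}$, fix constants $\delta<1$ and $\beta$, and suppose the builder yields stable indexes. There is an index of expected size $O(d\,d^*n)$ with the following property, with probability at least $1-1/n$. For every $q\in Q$, a search of time $O(d^*\log n)$ returns a point of rank at most $\rho$, with probability at least $\delta$ over the search's own coins.*

*Proof.* Put $\epsilon=1-\delta$. Build $s=\lceil(2/\epsilon)\log_n(nN)\rceil$ independent copies, each with its parameter $N$ set to one, and search a random copy. Fix an ordering. By Theorem 6, at least $\epsilon s$ copies fail on it with probability at most $2^sn^{-\epsilon s}\le n^{-\epsilon s/2}\le1/(nN)$. Take a union bound over orderings. ∎

The classical cone graph [Y82] gives a geometric example of stability.

**Proposition 7.** *Let $X$ consist of independent uniform points in the unit flat torus of fixed dimension. Partition the directions into $O(1)$ cones of positive measure and angular diameter at most $\pi/4$. Let the builder link each vertex to its nearest point in each cone. With probability at least $1-1/n$, all peelings of all coin layers are $(O(1),O(\log n),O(1))$-stable for all queries.*

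The proof is in Appendix B.4. With these parameters, [DA25] gives $O(\log^3n)$ time, Corollary 1 gives $O(\log^2n)$, and Theorem 6 gives $O(\log n)$.

### 3.3 Preprocessing and Indexing

Corollary 1 needs no change to the preprocessing of HENN. Peeled HENN computes $\sum_i|L_{i-1}|t_i$ single-vertex neighbor lists, which is $O(nk\log(2\rho))$ in expectation. Besides the base graph, which has degree at most $d^*$, it stores at most $12d^*\sum_i|L_{i-1}|$ edges. This is at most $24d^*n$ in expectation.

## 4 Advantages and Limitations

Theorem 3 applies to existing indexes and assumes nothing about their graphs. It depends only on the sum of the exit ranks, so one inaccurate layer is paid for only once. Theorem 6 also guarantees the rank of the answer, and it does not use the triangle inequality.

As in [DA25], the time bounds are conditional on the quality of the graphs. Peeled HENN needs stability and more preprocessing. The instance in Theorem 4(b) has large degree, so it does not settle the dependence on $d$ for sparse graphs. We do not know whether the factor $\log\log n$ in Theorem 3(b) is needed. We report no experiments.

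## 5 Conclusion

In Euclidean space, greedy search on a sampled hierarchy takes $O((d+\rho)\log n)$ hops for all queries at once, and this is tight. For stable builders, peeling removes the dependence on $\rho$ while keeping the index linear in size.

# Appendix

## A Related Work

**Sampled hierarchies.** The closest work is [DA25], from which we take the model and the recall parameter. For one fixed query and exact search in each layer, a logarithmic expected hop count is the classical skip-list argument [P90, D02, MY18]. Union bounds over combinatorially distinct queries are standard in randomized point location [M94]. Theorem 3(a) combines these ideas with an accounting for inexact, adversarial layer graphs. Theorem 3(b) needs no bound on the number of orderings.

**Other logarithmic bounds.** Bhamidi et al. [BDSS26] prove $\exp(\frac12d\log d+O(d))\log n$ expected hops for a fixed query, using cone graphs on certain point processes. Giliberti et al. [GHSV26] obtain $(1+\varepsilon)$-approximate answers in time logarithmic in $n$, with a special graph and costs exponential in the doubling dimension. Conroy et al. [CDMMS26] reach any query belonging to a Euclidean dataset in $O(d\log n)$ steps. These results need no recall hypothesis, but they do not cover black-box layer graphs.

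**Borrowed techniques.** Sampling neighborhoods at several scales is used in [KR02, GLS08] under growth or disorder assumptions. We obtain the neighborhoods from the builder, by repeated deletion in the spirit of sparse connectivity certificates [NI92]. The analysis of Algorithm 2 resembles noisy search with backtracking [FRPU94]. Corollary 2 uses the replication idea of [CN20]. The exponential coordinates and orthogonal blocks in Theorem 4(b) come from ε-net lower bounds [PT13, KMP16].

## B Proofs

We use two Chernoff bounds for a sum $Z$ of independent indicators. If $\mathbb EZ\le\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$. If $\mathbb EZ\ge\mu$, then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$.

### B.1 Proof of Theorem 3

Consider any run, and let $v_i$ be its exit vertex in layer $i$. For $0\le i<h$, put $B_i=C_q(v_{i+1},X)$, or $B_i=X$ if $L_{i+1}$ is empty. The distance to $q$ never increases, so
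$$B_0\subseteq\dots\subseteq B_{h-1},\qquad |B_i\cap L_{i+1}|=r_{i+1}-1.$$
The hops in layer $i$ land on distinct points of $B_i\cap L_i$, and layer $h$ contributes at most $|L_h|$ hops. It therefore suffices to bound
$$\Sigma=\sum_{i<h}|B_i\cap L_i|.$$
All events below depend only on the layers.

**Part (a).** Fix an ordering and break its ties by index. Define
$$W_i=\sum_{A\text{ a prefix of }L_i}e^{p|A|/8}\,2^{-|A\cap L_{i+1}|}.$$
By Lemma 2,
$$\mathbb E[W_i\mid L_0,\dots,L_i]\le2\sum_{a\ge0}e^{-pa/8}\le18/p.$$
Since $W_i$ is determined by $L_0,\dots,L_{i+1}$, we get $\mathbb E\prod_{i<h}W_i\le(18/p)^h$. By Markov's inequality and a union bound, with probability at least $1-1/n$ every ordering satisfies
$$\prod_{i<h}W_i\le nN(18/p)^h.$$
The set $B_i\cap L_i$ is a prefix of $L_i$. Keeping only its term in $W_i$ and taking logarithms gives
$$\frac p8\,\Sigma\le\ln2\sum_{i=1}^h(r_i-1)+h\ln(18/p)+\ln(nN).$$
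This proves (a).

**Part (b).** Let $\mathcal B$ be the family of subsets of $X$ cut out by open balls. It contains every $B_i$. For $U\subseteq X$, write $\mathcal B|_U=\{B\cap U:B\in\mathcal B\}$. The Sauer–Shelah lemma gives
$$\big|\mathcal B|_U\big|\le\Phi(|U|),\qquad\text{where }\Phi(s)=\big(e(1+s/d)\big)^d.$$
Put $\lambda=6d\ln n$, so that $\lambda\ge\ln(2hn\Phi(n))$.

*Step 1: a rough size bound.* Apply Lemma 2 and Markov's inequality to each pair $(B,i)$. With probability at least $1-1/n$, all $B\in\mathcal B$ and $i<h$ satisfy
$$|B\cap L_i|\le(4/p)\big(|B\cap L_{i+1}|+\lambda\big).$$
Adding $\lambda$ to both sides and iterating gives, for $a<b$,
$$|B\cap L_a|+\lambda\le(5/p)^{b-a}\big(|B\cap L_b|+\lambda\big).\tag{1}$$

*Step 2: one random variable for all chains of balls.* Split the index interval $[0,h)$ recursively into halves. The resulting binary tree has $h-1$ internal nodes and depth $D=\lceil\log_2h\rceil$. For a node $I=[a,b)$ and a set $U\subseteq L_a$, define $Y_I(U)$ as follows. At a leaf,
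$$Y_{[a,a+1)}(U)=\tfrac12e^{p|U|/4}\,2^{-|U\cap L_{a+1}|}.$$
At a node with children $I'=[a,c)$ and $I''=[c,b)$,
$$Y_I(U)=\Bigg(\frac1{\Phi(|U|)}\sum_{U'\in\mathcal B|_U}Y_{I'}(U')\Bigg)\,Y_{I''}(U\cap L_c).$$
The value $Y_I(U)$ is determined by $L_0,\dots,L_b$. We claim that
$$\mathbb E[Y_I(U)\mid L_0,\dots,L_a]\le1.$$
At a leaf, this is Lemma 2. At an internal node, first condition on $L_0,\dots,L_c$. This fixes the first factor, and the second has expectation at most one by induction. Given $L_0,\dots,L_a$, the first factor has expectation at most one by induction and the bound on $|\mathcal B|_U|$.

Consequently, with probability at least $1-1/n$,
$$\sum_{B\in\mathcal B}Y_{[0,h)}(B)\le n\Phi(n).\tag{2}$$

*Step 3: applying it to a run.* Assume (1) and (2). For $I=[a,b)$, set $U_I=B_{b-1}\cap L_a$. Because the balls are nested, the children of $I$ satisfy
$$U_{I'}=B_{c-1}\cap U_I\in\mathcal B|_{U_I},\qquad U_{I''}=U_I\cap L_c.$$
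Thus $Y_I(U_I)\ge Y_{I'}(U_{I'})\,Y_{I''}(U_{I''})/\Phi(|U_I|)$. Expanding down to the leaves and using (2), we obtain
$$\frac p4\,\Sigma\le\ln2\sum_{i=1}^hr_i+\lambda+\sum_{I\text{ internal}}\ln\Phi(|U_I|).\tag{3}$$
Now apply (1) with $|B_{b-1}\cap L_b|<r_b$ and $\lambda\ge d$. This gives
$$\ln\Phi(|U_I|)\le d+d|I|\ln(5/p)+d\ln(\lambda/d)+d\,r_b/\lambda.$$
The lengths of the internal nodes sum to at most $hD$, and each $b$ is the right endpoint of at most $D$ of them. The last sum in (3) is therefore
$$O\big(dhD+dh\log\log n\big)+\frac{D}{6\ln n}\sum_{i=1}^hr_i.$$
Since $h=O(\log n)$ and $D=O(\log\log n)$, part (b) follows. ∎

### B.2 Proof of Theorem 4

**Part (a).** Let $X=\{1,\dots,n\}$. On a subset $s_1<s_2<\cdots$, link $s_j$ to $s_{j+1}$ if it exists, and to $s_{j-1}$ if $j>\rho$. For any query, the points closer than $s_j$ form a consecutive run on one side of $s_j$, adjacent to it. If the run has at least $\rho$ points, the edge into it exists. The recall bound is thus $\rho$.

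Take $q=0$, and fix an integer $x$ with $\rho<x\le\sqrt{n\rho}$. Let $i$ be least with $xp^i\le\rho/2$. Then $p^i>p\rho/(2x)$, and $i\le h$ for large $n$. Consider the event that $L_i$ contains $x$ and fewer than $\rho$ smaller points. By independence and Markov's inequality, it has probability at least $p^i/2\ge p\rho/(4x)$.

On this event, the search cannot skip $x$. In a layer containing $x$, it moves one position at a time. A layer not containing $x$ is a subset of $L_i$. Its $\rho$-th point, if any, therefore exceeds $x$, and no hop lands to the left of that point.

The search ends at a point at most $\rho$, so it hops to $x$ whenever it starts to the right of $x$. By symmetry, the start is uniform in $X$. The expected number of hops is at least
$$\sum_{\rho<x\le\sqrt{n\rho}}\Big(\frac{p\rho}{4x}-\frac xn\Big)\ge\frac{p\rho}8\ln\frac n\rho-O(\rho)=\Omega(\rho\log n).$$

**Part (b).** Put
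$$b=\lfloor(d-2)/2\rfloor,\qquad \ell=\lfloor\log_8(n/(2d^3))\rfloor,\qquad\kappa=b\ell,\qquad K=\kappa+3.$$
Then $\kappa=\Omega(d\log n)$. Group the first $2b$ coordinates into $b$ blocks of two.

*Nodes.* For each block $j$, take a forest of $8d$ complete $8$-ary trees with $\ell$ levels. Number its leaves consecutively from left to right. Suppose a node $u$ is on level $s$, where roots are on level one, and its leaves form the interval $[\alpha,\alpha']$. Put $\iota(u)=(j-1)\ell+s$. Give $u$ the coordinates
$$(K^{2\alpha-1},K^{-2\alpha'-1})\text{ in block }j,\qquad-\iota(u)\text{ in coordinate }d-1,$$
and zero elsewhere. The origin is one further node, $u_0$.

Choose a leaf $x_j$ in each forest. Let $w$ equal $(K^{-2x_j},K^{2x_j})$ in each block $j$, one in coordinate $d-1$, and zero elsewhere. For $u$ as above,
$$\langle w,u\rangle=-\iota(u)+K^{2(\alpha-x_j)-1}+K^{2(x_j-\alpha')-1}.$$
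This lies in $(-\iota(u),-\iota(u)+\frac12]$ if $x_j\in[\alpha,\alpha']$, and is at least $3$ otherwise. List the nodes on the chosen root-to-leaf paths as $u_1,\dots,u_\kappa$, in order of $\iota$. Then
$$\langle w,u_\kappa\rangle<\dots<\langle w,u_0\rangle<\langle w,u\rangle\quad\text{for every other node }u.\tag{4}$$

*Points and queries.* Let $\Delta$ be the least distance between two nodes, and put $\eta=\Delta/(100d)$. Give each node $u$ a *twin* $u^+=u+\tau e_d$ and *guards* $u-\eta e_d\pm\eta e_c$ for all $c<d$. This makes at most $2d^38^\ell\le n$ points.

For each $w$, consider the query $q=He_d-Rw$. It satisfies
$$\|y-q\|^2-\|q\|^2=\|y\|^2+2R\langle w,y\rangle-2Hy_d.$$
There are finitely many $w$, so the following choices can be made for all of them, in this order:

1. Take $R$ so large that distances from $q$ to the nodes obey (4).
2. Take $H$ so large that every guard is farther from $q$ than every node.
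3. Take $\tau\in(0,\eta]$ so small that the closest points to $q$ are, in strict order, $u_\kappa^+,u_\kappa,\dots,u_0^+,u_0$.

Complete $X$ to $n$ points with points very far from all nodes and all these queries.

*The builder.* On proper subsets of $X$, use the complete graph. On $X$, every point that is not a node links to all other points. A node links to its twin, its guards and its children. In addition, leaves link to all roots of the next forest, and $u_0$ links to all roots of the first.

To check the recall bound, let $z$ be any query and $u$ a node. If neither the twin nor a guard of $u$ is strictly closer to $z$ than $u$, then
$$z_d\le\tau/2,\qquad |z_c-u_c|\le\eta+z_d\quad(c<d).$$
Hence $\|z-u\|\le2\eta\sqrt d$. All points other than $u$, its twin and its guards are at distance at least $\Delta-2\eta$ from $u$. So $u$ is a nearest point to $z$, and the recall bound is one.

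*A slow query.* Call a node *free* if neither it nor its twin is in $L_1$. Nodes are free independently, each with probability at least $1/4$. A tree has a free root-to-leaf path with probability at least $1/8$. This follows by induction on its height, since $\frac14(1-(7/8)^8)\ge\frac18$. Hence every forest has such a path with probability at least $1-b(7/8)^{8d}\ge1/2$. Independently, $u_0\in L_1$ and $u_0^+\notin L_1$ with probability $p(1-p)$.

On these events, choose the query of the free paths. Its nearest point in $L_1$ is $u_0$, so the search enters layer zero there. The closest out-neighbor of $u_s$ is $u_{s+1}$ for every $s<\kappa$. The search therefore makes at least $\kappa$ hops. ∎

### B.3 Proof of Theorem 6

The size was bounded in Section 3.3, and each step takes $O(d^*)$ time. It remains to bound the rank. Put $\gamma=\beta+1$.

Fix an ordering from $Q$, break its ties by index, and let $F$ be the first $\rho$ points of $X$. For $1\le i\le h$, call $v$ *far at $i$* if
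$$|C_q(v,L_{a_i})|\ge\rho+\gamma t_i.$$
Let $Z_i$ be the first $2\gamma t_i$ points of $L_{a_i}\setminus F$, or all of them if there are fewer. Then
$$v\text{ is not far at }i\quad\Longrightarrow\quad C_q(v,L_{a_i})\setminus F\subseteq Z_i.\tag{5}$$
Indeed, $C_q(v,L_{a_i})\setminus F$ is a prefix of $L_{a_i}\setminus F$. If $a_i=0$, it has fewer than $\gamma t_i$ points. If $a_i>0$, it has fewer than $\rho+\gamma t_i\le2\gamma t_i$ points.

**Step 1: properties of the layers.** Outside an event of probability at most $1/(2n)$, a stable index has the following properties for all orderings, all $1\le i\le h$ and all $v\in L_{i-1}$:

- (P1) $|P_i(v)|\le2d^*k$, so no pool is truncated.
- (P2) If $v$ is far at $i$, then $P_i(v)$ contains at least $k/2$ points closer than $v$.
- (P3) $|Z_i\cap L_{i-1}|\le8\gamma k$.
- (P4) No point is far at $h$.

To see this, condition on $L_{a_i}$. This determines $Z_i$, the peelings of all $v\in L_{a_i}$, whether each is stable, and which points are far at $i$. Each point of $L_{a_i}$ lies in $L_i$ independently with probability $k/t_i$.

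A stable peeling has at most $d^*t_i$ points, so the count in (P1) has mean at most $d^*k$. By Lemma 5, the count in (P2) has mean at least $k$. The count in (P3) has mean at most $4\gamma k$. For (P4), it suffices that $|L_{a_h}|\le t_h$, and the unconditional mean of $|L_{a_h}|$ is at most $t_h/k$.

By the Chernoff bounds, each of these at most $4nhN$ conditions fails with probability at most $e^{-k/8}\le(nN)^{-12}$. This proves the claim.

Now fix layers for which the index is stable and (P1)–(P4) hold. Only the sampled lists remain random. Let $j(v)$ be the largest $j\ge0$ such that $v$ is far at all of $1,\dots,j$. By (P4), $j(v)<h$. The value $j(v)$ never increases during a search.

**Step 2: few steps are errors.** Consider a step in state $(v,i)$ with $i\ge1$. Let $A=P_i(v)\cap C_q(v,X)$. Let $A'$ be the last $k/100$ points of $A$, or all of $A$ if it is smaller. The step is an *error* in either of two cases:

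- *Type I:* $E_i(v)$ meets $A'$. This has probability at most $12d^*\cdot\frac{k/100}{2d^*k}=0.06$.
- *Type II:* $i\le j(v)$ and $E_i(v)$ misses $A$. By (P2), this has probability at most $(1-\frac1{4d^*})^{12d^*}\le e^{-3}<0.05$.

No state occurs twice, because moves strictly improve $v$ and descents lower $i$. Each such step therefore reads a list that is independent of the past. The number of errors is stochastically dominated by $\mathrm{Bin}(T,1/8)$, and it reaches $T/4$ with probability at most $e^{-T/24}$. Since $Ne^{-T/24}\le1/(2n)$, we may assume that every ordering has fewer than $T/4$ errors.

**Step 3: counting moves.** Suppose the output has rank greater than $\rho$. Then so does every visited vertex, and none of them is in $F$. The list $E_0(v)$ is the first round of the stable peeling used for $P_1(v)$. Hence the search never stops at $i=0$, and it executes all $T$ steps. Its moves fall into three classes.

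*Moves with $i<j(v)$.* Consider the potential $\max(0,j(v)-i)$, which is initially at most $h$. Each move of this class lowers it by at least one, and no move raises it. A descent raises it only if $i\le j(v)$. The increase is then one, and the step is a Type II error. So this class has at most $h+\#\text{II}$ moves.

*Moves with $i=j(v)=0$.* By (5), these land on distinct points of $Z_1$. There are at most $2\gamma t_1=4\gamma k$ of them.

*Moves with $i\ge\max(1,j(v))$.* Suppose such a move, from $v$ to $u$, is not a Type I error. Then $u\in A\setminus A'$. So $A'$ has exactly $k/100$ points, all strictly between $u$ and $v$ in the tie-broken order. In particular, $A'$ misses $F$, and the sets $A'$ of different such moves are disjoint.

Write $j=j(v)$. We have $A'\subseteq L_i\subseteq L_j\subseteq L_{a_{j+1}}$, and $v$ is not far at $j+1$. By (5), $A'\subseteq Z_{j+1}\cap L_j$. By (P3), at most $800\gamma$ such moves share a value of $j$. So this class has at most $800\gamma h+\#\text{I}$ moves.

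In total, there are fewer than $801\gamma h+4\gamma k+T/4$ moves. The search starts at $i=0$, so descents do not outnumber moves. Therefore
$$T<1602\gamma h+8\gamma k+T/2.$$
Since $h\le k/50$, this gives $T<81\gamma k$, contradicting $T=100\gamma k$. ∎

### B.4 Proof of Proposition 7

For a vertex $v$ and one of its cones, let $K(r)$ be the part of the cone within distance $\min(r,1/2)$ of $v$, excluding $v$. The ball of radius $4r$ around $v$ has volume $O(\operatorname{vol}K(r))$.

Apply the Chernoff bounds to these two sets for every vertex, cone and layer, and for the $O(\log n)$ radii $r=2^j/n\le\sqrt d$ with $j\ge0$. Round every other radius above $1/n$ down to one of these. The ball of radius $4/n$ contains $O(\log n)$ points, which handles smaller radii. Thus, for some integers $\beta=O(1)$ and $\rho=O(\log n)$, with probability at least $1-1/n$,
$$|L_i\cap\mathrm{Ball}(v,2r)|<\rho+\beta\,|L_i\cap K(r)|\tag{6}$$
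for all vertices, cones, layers and radii.

Given $q$, take $r=dist(v,q)$ and the cone containing the direction of $q$. A point of $K(r)$ at distance $s$ from $v$ has squared distance to $q$ at most $r^2+s^2-\sqrt2\,rs<r^2$. It is therefore strictly closer to $q$ than $v$.

Suppose that $|C_q(v,S_j)|\ge\rho+\beta j$ in a peeling of $L_i$. These points lie in $\mathrm{Ball}(v,2r)$, so (6) gives $|L_i\cap K(r)|>j$. The first $j$ rounds delete at most $j$ points of the cone. Its nearest remaining point thus lies in $K(r)$, and this point belongs to $\Gamma_j\cap C_q(v,S_j)$. ∎
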